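# When Variational Peer-to-Peer Learning Works: A Face Criterion for Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-to-peer federated learning alternates a local Bayesian update with geometric averaging of beliefs. Its original guarantee concerns the exact update, while implementations use variational inference. We determine when this substitution is safe. Our setting is a well-specified model with $M<\infty$ parameter values, exactly solved variational steps, and any exponential variational family that can approach every point mass.

The answer depends only on the sets of parameters that a node cannot tell apart. If these sets are faces of the family's marginal polytope, then any strongly connected network that jointly identifies the truth learns it exponentially fast with high probability. The required batch size is logarithmic in $M$ for fixed local separation and a uniform prior. If one set is not a face, then for some true parameter that single node, given large batches, permanently misleads suitably constructed peers who would have learned without its data.

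Consequently, mean-field beliefs are safe exactly when these sets are products. Safety for all sets of size at most $k$ takes exactly $\min\{2k,M-1\}$ variational parameters. For one neuron with $d$ binary weights and arbitrary inputs, $d(d+1)/2$ parameters suffice for an injective activation, while ReLU requires $2^d-1$.

## 1. Introduction

Federated learning lets devices train a common model while keeping their data (McMahan et al., 2017). Lalitha et al. (2019a) proposed a version with no server. Each node updates a belief by Bayes' rule and then averages log-beliefs with its neighbors. Building on social learning (Shahrampour et al., 2016; Nedić et al., 2017; Lalitha et al., 2018), they proved that on a finite parameter set all nodes learn, even if none could do so alone.

Exact beliefs are too large to store or send. Their practical algorithm therefore replaces Bayes' rule by variational inference (VI) on a batch of data. Their theorem does not cover that algorithm, and the later analyses of Lalitha et al. (2019b) and Wu & Uribe (2023) also concern exact updates. Two features make the variational algorithm different.

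- **Recursive Approximation:** Each approximate posterior enters the next prior, so its errors persist.
- **Localized Data:** A local posterior is spread over all the parameters that the node cannot distinguish. VI may discard some of them, including the truth.

The following example shows how the two features interact.

**Example 1 (Linear Regression with Two Binary Weights).** Let $\Theta=\{\pm1\}^2$ and $y=\langle x,\theta^*\rangle+\text{noise}$, with standard Gaussian noise and $\theta^*=(1,-1)$. Node 1 always sees $x=(2,2)$ and node 2 always sees $x=(1,0)$. Both use product beliefs, batches of size $b$, and averaging weights $1/2$. Under the prior, each weight independently agrees with $-\theta^*$ with probability $0.51$.

The exact algorithm learns $\theta^*$ almost surely. A central node applying VI to both batches learns it with probability tending to one as $b\to\infty$. Yet with probability tending to one, both variational peers converge to $-\theta^*$ (Appendix D).

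We identify the general reason for this failure. Our contributions are as follows, all in the setting of Section 2.

- We prove a finite-sample guarantee for the variational algorithm with large enough batches, when each node's set of indistinguishable parameters is a face (Theorem 1). The likelihoods need not be conjugate, log-concave or bounded.
- We prove a converse. Every non-face causes permanent failure with suitable peers and batch sizes (Theorem 2). Together, the two theorems give an exact criterion (Corollary 1).
- We show that no family smaller than the whole simplex learns every model almost surely at a fixed batch size (Theorem 3).
- We express the smallest dimension of a safe family as a matrix rank (Corollary 2), and apply this to bounded ambiguity and to single neurons.

For one learner, the recursion is streaming variational Bayes (Broderick et al., 2013; Nguyen et al., 2018). Existing guarantees for such methods use convex losses (Chérief-Abdellatif et al., 2019), Gaussian approximations in regular models (Lee et al., 2026), or control of the distance to the exact posterior (Ohn, 2026). The tendency of VI to over-concentrate is well known (Turner & Sahani, 2011). The closest earlier observation is by Campbell & How (2014), who found that local approximations break symmetries needed to combine posteriors. We know of no earlier necessary and sufficient condition.

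We use two established ideas. The supports of limits of an exponential family are faces, which links such families to neighborly polytopes (Gale, 1963; Geiger et al., 2006; Rauh et al., 2011). We also track square roots of likelihood ratios, as Walker (2004) did for exact posteriors.

**Notation:** Logarithms are natural and $D_{\rm KL}$ is the Kullback–Leibler divergence. For $S\subseteq\Theta$, we write $S^c$ for its complement, $1_S$ for its indicator, and $p(\cdot\mid S)$ for the distribution $p$ conditioned on $S$.

## 2. Problem Setup

### 2.1 The Model

The parameter set $\Theta$ has $M\ge2$ elements. Each of $N$ nodes has a *source*, consisting of an input distribution and a strictly positive likelihood $l_i(y;\theta,x)$. In round $t$, node $i$ draws a batch of $b_i$ input–label pairs, with labels generated by the true parameter $\theta^*$. All pairs are independent. The *loss* $\ell_i^t(\theta)$ is the negative log-likelihood of the batch, up to a term that does not depend on $\theta$.

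Call two parameters equivalent for a source if they give an input–label pair the same law. The equivalence classes are the *ambiguity sets* of the source. Let

$$B_i(\theta)=-\log \mathbb E\sqrt{l_i(Y;\theta,X)/l_i(Y;\theta^*,X)}$$

be the Bhattacharyya distance from the truth. The ambiguity set containing $\theta^*$ is $\overline\Theta_i=\{\theta:B_i(\theta)=0\}$. The loss is almost surely constant on it.

### 2.2 The Communication Network

Node $i$ gives weight $W_{ij}$ to node $j$, where $W$ is row-stochastic.

**Assumption 1.** The matrix $W$ is irreducible.

Let $v$ be its stationary distribution. Let $H$ be the largest, over $i$ and $j$, expected first time $t\ge1$ at which the $W$-walk started at $i$ visits $j$. In particular, $1/v_j\le H$. The network's information per round is

$$K=\min_{\theta\ne\theta^*}\sum_i v_i\,b_iB_i(\theta).$$

It is positive exactly when $\bigcap_i\overline\Theta_i=\{\theta^*\}$.

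### 2.3 The Variational Family

Let $V\subseteq\mathbb R^\Theta$ be a linear space containing the constants. The variational family is

$$\mathcal Q=\{q:\ q\propto e^{-u}\text{ for some }u\in V\}.$$

Its *dimension* is $m=\dim V-1$. This is the number of real numbers in a message.

A nonempty set $F\subseteq\Theta$ is a *face* if some $g\in V$ vanishes on $F$ and is positive elsewhere. We say that $g$ *exposes* $F$. These sets correspond to the faces of the marginal polytope, the convex hull of the sufficient statistics. The set $\Theta$ is a face.

**Assumption 2.** Every singleton is a face.

By Lemma 2, this says that $\mathcal Q$ can approach every point mass. Both assumptions hold throughout.

### 2.4 The Learning Criterion

The network *learns* if every node's belief in $\theta^*$ tends to one.

A source is *safe* for $\mathcal Q$ if, for every $\theta^*$, prior in $\mathcal Q$, network with $N\ge2$, and $\delta>0$, there is an $n_0$ such that the network learns with probability at least $1-\delta$ whenever:

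- node 1 uses this source with $b_1\ge n_0$; and
- every other node satisfies $b_iB_i(\theta)\ge n_0$ for all $\theta\ne\theta^*$.

This is a weak demand. It asks only that the source not ruin a network of experts, each of which can identify the truth from one batch.

## 3. Variational Peer-to-Peer Learning Algorithm

We study the algorithm of Lalitha et al. (2019a) with their variational and batch modifications.

**Algorithm 1.** All nodes start from a prior $\rho_i^0=\pi\in\mathcal Q$. In round $t=1,2,\dots$, each node $i$ does the following.

1. Draw a batch and compute the public belief
$$q_i^t\in\operatorname*{argmin}_{q\in\mathcal Q}\ \mathbb E_q\ell_i^t+D_{\rm KL}(q\|\rho_i^{t-1}).$$
2. Exchange public beliefs with its neighbors.
3. Set $\rho_i^t\propto\prod_j(q_j^t)^{W_{ij}}$, which again belongs to $\mathcal Q$.

Step 1 minimizes $D_{\rm KL}(q\|p)$, where $p\propto\rho_i^{t-1}e^{-\ell_i^t}$ is the exact posterior. A minimizer exists by Lemma 2. Ties are broken by a fixed measurable rule that depends only on $p$. The choice $V=\mathbb R^\Theta$ gives the exact algorithm.

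## 4. Analysis of the Learning Algorithm

**Theorem 1.** *Suppose $K>0$. Let $\delta\in(0,1)$, $D=\pi(\theta^*)^{-1/2}$ and $L=3H+2/K$. Suppose that each node $i$ has a face $S_i\ni\theta^*$ such that:*

*(a) almost surely, its loss agrees on $S_i$ with some function in $V$;*

*(b) $b_iB_i(\psi)\ge\log(72NMH^2D/\delta)$ for every $\psi\notin S_i$.*

*Then with probability at least $1-\delta$, for all nodes $i$ and all $t\ge1$,*

$$1-\rho_i^t(\theta^*)\le\left(\frac{16NMDL^2}{\delta}\right)^2e^{-t/(2L)}.$$

The proof is in Appendix A.

**Remark 1.** Condition (a) holds in three useful cases.

- If $\overline\Theta_i$ is a face, take $S_i=\overline\Theta_i$. The likelihood is then arbitrary.
- If all nonempty subsets of $S_i$ are faces, their exposing functions and the constants span all functions on $S_i$. The set $S_i$ may then include parameters that the node can barely distinguish, and one batch need not separate them.
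- For the exact algorithm, take $S_i=\Theta$. Condition (b) is empty, so that algorithm learns almost surely at every batch size.

With a uniform prior, all nodes rank $\theta^*$ first after $O\big(L\log(NML/\delta)\big)$ rounds. The bound involves neither the dimension nor the conditioning of $\mathcal Q$.

For the converse, call a face $F\subseteq S$ *heaviest* if it has the largest prior mass among the faces contained in $S$. The heaviest face is unique for almost every prior in $\mathcal Q$. Indeed, by Assumption 2 the maps $u\mapsto e^{-u(\theta)}$ are distinct exponentials on $V$. They are therefore linearly independent, and a tie defines a proper analytic subset of $V$.

**Theorem 2.** *Suppose that the source of node 1 has an ambiguity set $S$ that is not a face. Suppose $S$ has a unique heaviest face $F$, and let $\theta^*$ be any element of $S\setminus F$. Fix any network with $N\ge2$ and $W_{11}>0$, any integer $b\ge1/(1-v_1)$, and any $\delta\in(0,1)$.*

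*There is a source with three labels and no inputs, satisfying $B(\theta)\ge1$ for all $\theta\ne\theta^*$, with the following property. If nodes $2,\dots,N$ draw batches of size $b$ from it and $b_1$ is large enough, then with probability at least $1-\delta$,*

$$\rho_i^t(\theta^*)\to0\quad\text{exponentially fast at every node }i.$$

The proof is in Appendix B.

**Remark 2.** Take $b$ large. By Theorem 1, each of the following learns with high probability using the same family $\mathcal Q$:

- any one of nodes $2,\dots,N$ in isolation;
- the same network with the data of node 1 discarded;
- a central node that receives all the batches.

The failure therefore comes from approximating a valid local posterior before sharing it.

The exact algorithm learns with probability one, whereas the batch size in Theorem 1 depends on $\delta$. Some such loss is unavoidable.

**Theorem 3.** *If $m<M-1$, there are a source and a true parameter with $\overline\Theta=\{\theta^*\}$ such that a single node fails to learn with positive probability, for every prior in $\mathcal Q$ and every batch size.*

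The proof is in Appendix C.

### 4.1 The Face Criterion

**Corollary 1.** *A source is safe for $\mathcal Q$ if and only if each of its ambiguity sets is a face.*

*Proof.* For sufficiency, apply Theorem 1 with $S_1=\overline\Theta_1$ and $S_i=\{\theta^*\}$ for $i\ge2$. For necessity, choose a prior with a unique heaviest face and apply Theorem 2 with $b,b_1\ge n_0$. ∎

Safety thus depends only on which parameters a source confuses. It also composes: by Theorem 1, any network of safe sources with $K>0$ learns with high probability from large batches, even if it contains no expert.

**Corollary 2.** *Given a collection of sources, let $\mathcal S$ consist of their ambiguity sets and all singletons. Let $r$ be the least rank of a nonnegative matrix $Y$, indexed by $\mathcal S\times\Theta$, with $Y_{S,\theta}=0$ exactly when $\theta\in S$. The least dimension of a family for which all the sources are safe is $r-1$.*

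*Proof.* Given such a family, use the exposing functions as rows. This gives $r\le m+1$. Conversely, the columns of $Y$ have positive sums, so we may rescale them to sum to one. The row space then contains the constants, has dimension $r$, and exposes every member of $\mathcal S$. ∎

## 5. Applications

### 5.1 Mean-Field Beliefs

Let $\Theta=A_1\times\dots\times A_d$, and let $\mathcal Q$ consist of the positive product distributions. Then $V$ consists of the sums $\sum_a f_a(\theta_a)$. The set of minimizers of such a sum is a product, and every nonempty product arises this way.

Hence **a source is safe for mean-field beliefs exactly when its ambiguity sets are products**. In the regression example of Lalitha et al. (2019a), each node determines a block of coordinates and says nothing about the rest. With quantized weights, this is a product. The set $\{\theta^*,-\theta^*\}$ in our Example 1 is not.

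### 5.2 Bounded Ambiguity

Consider all sources whose ambiguity sets have at most $k$ elements. Every nonempty set of at most $k$ elements occurs for some such source. **The least safe dimension is $\min\{2k,M-1\}$.** Given Corollary 1, this follows from the classical bounds for neighborly polytopes, which we recall.

For the upper bound, identify $\Theta$ with $\{1,\dots,M\}$ and let $V$ be the polynomials of degree at most $2k$. The function $\prod_{s\in S}(\theta-s)^2$ exposes $S$.

For the lower bound, suppose $m<\min\{2k,M-1\}$. The evaluation functionals on $V$ at any $m+2$ points are linearly dependent. Since $V$ contains the constants, the dependence has both positive and negative coefficients. One sign class has at most $k$ points. A nonnegative member of $V$ that vanishes on this class must also vanish on the other, so the class is not a face.

### 5.3 A Single Neuron

Let $\Theta=\{\pm1\}^d$, with inputs $(x_0,x)\in\mathbb R^{d+1}$. Suppose the law of the label depends injectively on $\sigma(x_0+\langle x,\theta\rangle)$. We seek one family that is safe for every input distribution.

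**For injective $\sigma$, dimension $d(d+1)/2$ suffices.** Let $P$ be the orthogonal projection onto the span of the support of $x$. The ambiguity set of $\theta_0$ is exposed by $\|P(\theta-\theta_0)\|^2$. So we may take $V$ to be the quadratic polynomials on the cube.

**For ReLU, the least dimension is $2^d-1$.** On the single input $(1-d,\psi)$, the neuron outputs $1_{\{\psi\}}(\theta)$. Hence $\Theta\setminus\{\psi\}$ is an ambiguity set. It is a face only if $1_{\{\psi\}}\in V$. Requiring this for every $\psi$ forces $V=\mathbb R^\Theta$.

For logistic regression, the first bound is an exponential saving over exact inference. Rescaled logistic losses converge to ReLU functions, so the losses span $\mathbb R^\Theta$. No smaller exponential family contains all the exact posteriors.

## 6. Discussion and Future Work

For well-specified finite models, we have characterized the local data that variational peer-to-peer learning can safely use. The family may ignore the shape of the likelihood, but it must be able to represent exactly what a node cannot distinguish.

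The converse uses constructed peers and unequal batches. It does not assert that every network containing an unsafe source fails, although Example 1 shows that failure also occurs in a standard model with equal batches. Our results assume that each variational problem is solved exactly, and they do not cover continuous weights. Finding the corresponding criterion for Gaussian beliefs on continuous nonlinear models is a natural next step.

## Appendix A. Proof of Theorem 1

We first fix conventions for all the proofs. An *energy* of $\rho\in\mathcal Q$ is a function $u\in V$ with $\rho\propto e^{-u}$. Its *amplitude* is $e^{-u/2}$.

Consider a local step with prior energy $u$ and loss $\ell$. Put $a=u+\ell$, $Z=\sum_\theta e^{-a(\theta)}$ and $p=e^{-a}/Z$. We choose the energy $u'$ of the public belief $q$ by

$$e^{-u'}=Z\,e^{-D_{\rm KL}(q\|p)}\,q.\tag{1}$$

The pooled energy $u_i^t$ is the $W$-average of the public energies.

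If $\ell$ agrees on a face $S$ with a member of $V$, then Lemma 1 in Appendix E gives

$$\big|e^{-u'(\theta)/2}-e^{-a(\theta)/2}\big|\le\sum_{\psi\notin S}e^{-a(\psi)/2}\qquad\text{for all }\theta.\tag{2}$$

**A linear recursion.** Normalize $\ell_i^t(\theta^*)=0$ and $u_i^0=\log(\pi(\theta^*)/\pi)$. Write $\alpha_i^t=e^{-u_i^t/2}$, so that $\alpha_i^0\le D$ and $\alpha_i^0(\theta^*)=1$. Define

$$e_j^t=\sum_{\psi\notin S_j}\alpha_j^{t-1}(\psi)e^{-\ell_j^t(\psi)/2},\qquad \beta_j(\theta)=\mathbb Ee^{-\ell_j^t(\theta)/2}=e^{-b_jB_j(\theta)}.$$

Pooling takes a geometric mean of amplitudes, which is at most their arithmetic mean. By (2) and the independence of the new batches,

$$\mathbb E\alpha_i^{t+1}(\theta)\le\sum_jW_{ij}\big(\beta_j(\theta)\,\mathbb E\alpha_j^t(\theta)+\mathbb Ee_j^{t+1}\big).\tag{3}$$

Condition (b) gives $\sum_{\psi\notin S_j}\beta_j(\psi)\le s$, where $s=\delta/(72NH^2D)$.

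**A killed walk.** Fix $\theta\ne\theta^*$. Run the $W$-walk, killing it with probability $1-\beta_j(\theta)$ on each arrival at $j$. Let $f_\theta(i)\ge1$ be its expected number of steps from $i$. This is finite because $K>0$, and

$$f_\theta(i)=1+\sum_jW_{ij}\beta_j(\theta)f_\theta(j).\tag{4}$$

Averaging (4) against $v$ gives $\sum_jv_j(1-\beta_j(\theta))f_\theta(j)=1$. Also $f_\theta(i)\le H+f_\theta(j)$, as we see by ignoring all killing until the walk reaches $j$. Therefore

$$\max_if_\theta(i)\le H+\Big(\sum_jv_j(1-\beta_j(\theta))\Big)^{-1}.$$

Now use $1-e^{-z}\ge\min\{1,z\}/2$. If some $b_jB_j(\theta)\ge1$, then $f_\theta\le3H$. This applies to every $\theta$ in $O=\bigcup_jS_j^c$. Otherwise $f_\theta\le H+2/K$. In both cases $f_\theta\le L$.

**Decay of the wrong parameters.** Put $r_0=1-1/(6H)$. We claim that

$$\mathbb E\alpha_i^t(\theta)\le Df_\theta(i)\,r_0^t\qquad\text{for all }\theta\in O.$$

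This holds at $t=0$. If it holds at time $t$, then

$$\mathbb Ee_j^{t+1}\le3HDs\,r_0^t\le Dr_0^t/2.\tag{5}$$

By (3) and (4),

$$\mathbb E\alpha_i^{t+1}(\theta)\le Dr_0^t\big(f_\theta(i)-\tfrac12\big)\le Df_\theta(i)\,r_0^{t+1}.$$

This proves the claim, and also (5) for every $t$. The same induction, with $1-1/(2L)\ge r_0$ in place of $r_0$, now gives

$$\mathbb E\alpha_i^t(\theta)\le DL\,e^{-t/(2L)}\qquad\text{for all }\theta\ne\theta^*.\tag{6}$$

**Survival of the truth.** By (5), $\mathbb E\sum_{t,j}e_j^t\le18NH^2Ds=\delta/4$. Thus $\sum_{t,j}e_j^t\le1/2$ with probability at least $1-\delta/2$.

By (2), a local step lowers the amplitude of $\theta^*$ by at most $e_j^t$. Pooling cannot lower its minimum over the nodes. On the event above, therefore, $\alpha_i^t(\theta^*)\ge1/2$ for all $i$ and $t$.

Finally, (6) gives

$$\mathbb E\sum_{t\ge1}\sum_i\sum_{\theta\ne\theta^*}e^{t/(4L)}\alpha_i^t(\theta)\le4NMDL^2.$$

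With probability at least $1-\delta/2$, this sum is at most $8NMDL^2/\delta$. The theorem follows from

$$\sqrt{1-\rho_i^t(\theta^*)}\le\sum_{\theta\ne\theta^*}\alpha_i^t(\theta)\big/\alpha_i^t(\theta^*).\qquad∎$$

## Appendix B. Proof of Theorem 2

Node 1 first pulls the network onto $F$. The peers then move it onto a face $G\subseteq F$. From there, their correct evidence against other wrong parameters also pushes $\theta^*$ down.

We use the maximal ergodic inequality: for i.i.d. nonnegative $\xi_t$ and $z>0$,

$$\mathsf P\Big(\sup_t\frac1t\sum_{s\le t}\xi_s>z\Big)\le\frac{\mathbb E\xi_1}z.\tag{7}$$

**The peers.** Since $F$ is heaviest, $F\cup\{\theta^*\}$ is not a face. Lemma 3 gives a face $G\subseteq F$ and a number $\lambda>1$ such that

$$u(\theta^*)\ge\lambda\min_{G^c}u-(\lambda-1)\max_Gu\qquad\text{for all }u\in V.\tag{8}$$

Let $g$ expose $G$, scaled so that $g\ge1$ off $G$. Put $c=8\log(2M)$. For $0<\epsilon\le1/32$, define a likelihood on the labels $\{0,1,2\}$ by

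$$l(0;\theta)=\begin{cases}1-2\epsilon,&\theta=\theta^*,\\(1-2\epsilon)e^{-c(1+g(\theta))},&\theta\ne\theta^*,\end{cases}\qquad l(2;\theta)=\epsilon e^{-g(\theta)},\tag{9}$$

with the remaining mass on label 1. All probabilities are positive, and a nonzero label has probability $2\epsilon$ under $\theta^*$. For $\theta\ne\theta^*$, Cauchy–Schwarz gives

$$e^{-B(\theta)}\le e^{-c/2}+\sqrt{2\epsilon}<e^{-1}.$$

Every node's loss is constant on $G$. We normalize it to vanish there. A peer's loss from one label is then:

- for label 0, equal to $cg(\theta)$ at $\theta\ne\theta^*$ and to $-c$ at $\theta^*$;
- for label 2, equal to $g$;
- for label 1, at least $-1$, because this label has probability above $1/e$ on $G$.

**The network reaches $F$.** Take $u_i^0=-\log\pi$. For now, suppose that the peers see only label 0. Their losses are then deterministic and do not depend on $\epsilon$.

Call an energy *captured* if, as $b_1\to\infty$, it converges in probability to a finite deterministic limit on $F$ and to $+\infty$ off $F$.

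The loss of node 1 vanishes on $S$. Off $S$ it tends to $+\infty$ in probability, since $\mathbb Ee^{-\ell_1^t(\psi)/2}=e^{-b_1B_1(\psi)}$. By Lemma 2(c), the first public energy of node 1 is captured.

Suppose a node's prior energy is captured. Its loss on $F$ is $0$ for node 1 and $cbg$ for a peer. So (2) applies with the face $F$, and its right side tends to zero. The public energy is again captured, and its limit on $F$ increases by exactly that loss.

By induction, every energy is either captured or deterministic and independent of $b_1$. A pooled energy is captured as soon as it gives positive weight to a captured one. Node 1 stays captured because $W_{11}>0$. By irreducibility, all nodes are captured from round $N$ onward.

**The network reaches $G$.** For $t\ge N$, the limits on $F$ satisfy

$$\bar u_i^{t+1}=\sum_jW_{ij}\big(\bar u_j^t+1_{\{j\ne1\}}\,cbg\big).$$

On $G$ they stay below some constant $R-1$. On $F\setminus G$ they tend to infinity with $t$, because the walk visits the peers infinitely often.

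Let $A$ be the threshold of Lemma 4 for this $R$, with $\gamma_1=0$ and $\gamma_i=\Gamma=cb$ for $i\ge2$. The lemma applies because $\bar\gamma=(1-v_1)cb\ge c$.

Choose $T\ge N$ so that all limits on $F\setminus G$ exceed $A+1$ at time $T$. None of $R$, $A$ and $T$ depends on $\epsilon$ or $b_1$. The peers see only label 0 in the first $T$ rounds with probability at least $1-2\epsilon NbT$. Given this event, with probability tending to one as $b_1\to\infty$,

$$u_i^T\le R\text{ on }G,\qquad u_i^T\ge A\text{ off }G,\qquad\text{for all }i.$$

**The network stays there.** For each round $t>T$, let $n_t$ count the peers' nonzero labels, and put

$$\xi_t=\max_\psi\big(-\ell_1^t(\psi)\big)^++2cn_t.$$

The losses satisfy the bounds of Lemma 4 with these $\xi_t$. Since $z^+\le2e^{z/2}$,

$$\mathbb E\xi_t\le2\sum_{\psi\notin S}e^{-b_1B_1(\psi)}+4cNb\epsilon.$$

By (7), the running averages of the $\xi_t$ stay at most $\bar\gamma/4$ except with probability $4\mathbb E\xi_t/\bar\gamma$.

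Choose $\epsilon$ small and then $b_1$ large, so that all the exceptional probabilities sum to at most $\delta$. Lemma 4, started at time $T$, completes the proof. ∎

## Appendix C. Proof of Theorem 3

If every nonempty set were a face, $V$ would contain every $1_{\{\psi\}}$. So there is a minimal non-face, which has at least two elements by Assumption 2. Write it as $F\cup\{\theta^*\}$ with $\theta^*\notin F$. Then $F$ is a face. Obtain $G$ from Lemma 3, and use the source (9) with $\epsilon=1/32$.

Fix a prior and a batch size $b$. Let $A$ be the threshold of Lemma 4 with $R=\max_Gu^0$ and $\gamma_1=\Gamma=cb$.

With positive probability, every label in the first $T$ rounds is 2. The losses then lie in $V$, so the updates are exact and $u^T=u^0+Tbg$. For large $T$, this satisfies the starting condition of Lemma 4.

In later rounds, take $\xi_t=2cn_t$, whose mean is $4cb\epsilon$. By (7), its running averages stay at most $cb/4$ with probability at least $1/2$. On that event, Lemma 4 gives $\rho^t(\theta^*)\to0$. ∎

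## Appendix D. Proof for Example 1

The two positive claims follow from Theorem 1. For the negative claim, put $\psi=-\theta^*$. The nodes have the same pooled belief. Let $\eta_a$ be its log-odds that weight $a$ agrees with $\psi$. Initially $\eta_1,\eta_2>0$.

Let $\zeta_t,\zeta_t'\sim N(0,b)$ be the sums of the noise in the two batches. By (7), with probability tending to one,

$$\sum_{s\le t}(|\zeta_s|+|\zeta'_s|)\le bt/8\qquad\text{for all }t.$$

Work on this event. Node 2 updates exactly. It adds $-2b-2\zeta_t'$ to $\eta_1$ and leaves $\eta_2$ unchanged.

Node 1 has loss zero at $\pm\theta^*$ and loss $8b\mp4\zeta_t$ at $\pm(1,1)$. Let $q$ be its public belief and put $q_a=q(\theta_a\ne\psi_a)$. The stationarity equations for Step 1 are

$$\eta_1'=\eta_1+8b(1-2q_2)-4\zeta_t,\qquad\eta_2'=\eta_2+8b(1-2q_1)+4\zeta_t.$$

If $q(\psi)\ge15/16$, both pooled log-odds therefore increase by at least $5b/2-2|\zeta_t|-|\zeta_t'|$.

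By Lemma 2(c), the condition $q(\psi)\ge15/16$ holds in round 1 with probability tending to one. Suppose it holds through round $t$. Then both log-odds are at least $2bt$, and the next loss of node 1 is at least $-bt$ everywhere. Its next exact posterior thus has $p(\psi)\ge1-3e^{-b}$.

Since $D_{\rm KL}(q\|p)\le-\log p(\psi)$, Pinsker's inequality gives $q(\psi)\ge15/16$ again for large $b$. By induction, both log-odds tend to infinity. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 1.** *If $\ell$ agrees on a face $S$ with a member of $V$, then (2) holds.*

*Proof.* Let $w\in V$ agree with $a=u+\ell$ on $S$, and let $g$ expose $S$. The members of $\mathcal Q$ proportional to $e^{-w-sg}$ converge to $p(\cdot\mid S)$ as $s\to\infty$. Hence $\Delta:=D_{\rm KL}(q\|p)\le-\log p(S)$.

Jensen's inequality gives $\sum\sqrt{pq}\ge e^{-\Delta/2}$. By (1),

$$\sum_\theta\big(e^{-u'/2}-e^{-a/2}\big)^2=Z\Big(1+e^{-\Delta}-2e^{-\Delta/2}\sum\sqrt{pq}\Big)\le Z(1-e^{-\Delta})\le\sum_{\psi\notin S}e^{-a(\psi)}.$$

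Taking square roots gives (2). ∎

**Lemma 2.**

*(a) The support of any limit of members of $\mathcal Q$ is a face.*

*(b) For strictly positive $p$, the minimum of $D_{\rm KL}(q\|p)$ over $\mathcal Q$ is attained.*

*(c) Let $S\ne\Theta$ have a unique heaviest face $F$. Suppose $u=-\log\pi$, $\ell_n=0$ on $S$, and $\ell_n\to\infty$ off $S$. Then the public energies satisfy $e^{-u'_n}\to\pi1_F$.*

*Proof.* (a) Let $q_n\to q$, where $q$ has support $J$, and put $u_n=-\log q_n$. Choose a linear extension map $E:V|_J\to V$. The restrictions $u_n|_J$ converge. Hence $u_n-E(u_n|_J)$ vanishes on $J$ and tends to infinity elsewhere, so $J$ is a face. This also shows that $-\log q|_J\in V|_J$.

(b) A minimizer $q$ exists on the compact closure of $\mathcal Q$. Suppose its support $J$ is not $\Theta$. Extend $-\log q|_J$ to a member of $V$ and add a large multiple of a function exposing $J$. This gives members $(1-\epsilon)q+\epsilon\nu$ of $\mathcal Q$, with $\nu$ supported off $J$ and $\epsilon>0$ arbitrarily small. Their divergence from $p$ is

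$$D_{\rm KL}(q\|p)+\epsilon\log\epsilon+O(\epsilon),$$

which contradicts minimality.

(c) Let $q_n$ be the public belief and $\Phi_n=\mathbb E_{q_n}\ell_n+D_{\rm KL}(q_n\|\pi)$. Comparison with $\pi(\cdot\mid F)$, which lies in the closure of $\mathcal Q$, gives $\Phi_n\le-\log\pi(F)$. Hence $q_n(S^c)\to0$.

By (a), the support of any limit point $q$ is a face $J\subseteq S$. Moreover,

$$D_{\rm KL}\big(q\|\pi(\cdot\mid J)\big)-\log\pi(J)=D_{\rm KL}(q\|\pi)\le-\log\pi(F).$$

This forces $J=F$ and $q=\pi(\cdot\mid F)$. Since $\ell_n\ge0$ eventually, $\Phi_n\to-\log\pi(F)$. Finally, (1) reads $e^{-u_n'}=e^{-\Phi_n}q_n$. ∎

**Lemma 3.** *Let $F$ be a face and let $\theta^*\notin F$. If $F\cup\{\theta^*\}$ is not a face, then (8) holds for some face $G\subseteq F$ and some $\lambda>1$.*

*Proof.* Let $\phi_\theta\in V^*$ be evaluation at $\theta$. Write $C(J)$ for the cone generated by $\{\phi_\theta:\theta\in J\}$. Consider relations

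$$\phi_{\theta^*}+x=\sum_{\psi\ne\theta^*}w_\psi\phi_\psi,\qquad x\in C(F),\quad w\ge0.\tag{10}$$

*A relation exists.* Apply Gordan's theorem of the alternative to the functions in $V$ that vanish on $F\cup\{\theta^*\}$. It gives a nontrivial nonnegative combination of the $\phi_\psi$ outside this set that lies in the span of those inside it. Evaluating on a function that exposes $F$ shows that the coefficient of $\phi_{\theta^*}$ is positive. Divide by it and move the negative terms to the other side.

*Every relation has $x\ne0$.* Otherwise, evaluating on a function that exposes $\{\theta^*\}$ gives $w=0$. Then (10) fails on the constants.

Choose a face $G\subseteq F$ of least size for which some relation has $x\in C(G)$. Among these relations, minimize $\sum_{\psi\in G}w_\psi$. This is a feasible linear program that is bounded below, so the minimum is attained.

The vector $x$ lies in the relative interior of $C(G)$. If not, some $g'\in V$ is nonnegative and not identically zero on $G$, with $x(g')=0$. Let $G'\subsetneq G$ be its zero set in $G$. Then $x\in C(G')$, so $G'$ is nonempty. Adding to $g'$ a large multiple of a function exposing $G$ shows that $G'$ is a face. This contradicts the choice of $G$.

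It follows that $w$ vanishes on $G$. Otherwise we could subtract a small multiple of some $\phi_\psi$, with $\psi\in G$, from both sides of (10).

Put $\lambda=\sum_\psi w_\psi=1+x(1)>1$. Evaluating (10) at $u$ gives (8). ∎

**Lemma 4.** *Let $G$ be a face with $\theta^*\notin G$ that satisfies (8). Let $\gamma_i\in[0,\Gamma]$, with $\bar\gamma=\sum_iv_i\gamma_i\ge8\log(2M)$. For every $R$ there is a threshold $A$, depending only on these quantities and on $W$, with the following property.*

*Suppose that all losses vanish on $G$ and satisfy*

$$\ell_i^t(\psi)\ge\gamma_i-\xi_t\quad(\psi\notin G\cup\{\theta^*\}),\qquad\ell_i^t(\theta^*)\ge-\Gamma-\xi_t,$$

*where $\xi_t\ge0$ and $\sum_{s\le t}\xi_s\le\bar\gamma t/4$ for all $t$. If initially $u_i^0\le R$ on $G$ and $u_i^0\ge A$ off $G$ at every node, then $\rho_i^t(G^c)\to0$ exponentially fast at every node.*

*Proof.* The range of $I-W$ is $v^\perp$. So there is a vector $h$ with

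$$h_i+\bar\gamma=\sum_jW_{ij}(h_j+\gamma_j).$$

Shift it so that $h\le0$, and define

$$z_i^t=A+h_i+t\big(\bar\gamma-2\log(2M)\big)-\sum_{s\le t}\xi_s.$$

The hypotheses give

$$z_i^t\ge z_i^t-\xi_{t+1}\ge A'+\bar\gamma t/2,\qquad A'=A-\|h\|_\infty-\bar\gamma/4.\tag{11}$$

Choose $A$ so large that

$$(\lambda-1)(A'-R-1)\ge2\Gamma,\qquad\sum_{t\ge0}Me^{-A'/2-\bar\gamma t/4}\le e^{-R/2}-e^{-(R+1)/2}.\tag{12}$$

We show by induction that $u_i^t\le R+1$ on $G$ and $u_i^t\ge z_i^t$ off $G$. This holds at time zero. Suppose it holds through time $t$, and let $a=u_j^t+\ell_j^{t+1}$. By (8), (11) and (12),

$$a(\theta^*)\ge z_j^t+(\lambda-1)(z_j^t-R-1)-\Gamma-\xi_{t+1}\ge z_j^t+\gamma_j-\xi_{t+1}.$$

The same final bound holds at every other point off $G$, by the assumption on the losses.

Apply (2) with the face $G$. Off $G$, the public amplitude is at most $2M\exp\big(-(z_j^t+\gamma_j-\xi_{t+1})/2\big)$. The public energy is therefore at least

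$$z_j^t+\gamma_j-\xi_{t+1}-2\log(2M).$$

Pooling and the equation for $h$ give $u_i^{t+1}\ge z_i^{t+1}$ off $G$.

On $G$, (2) and (11) show that this round lowers an amplitude by at most $Me^{-A'/2-\bar\gamma t/4}$. Pooling does not lower the minimum amplitude over the nodes. By (12), all amplitudes on $G$ remain at least $e^{-(R+1)/2}$. This completes the induction, and

$$\rho_i^t(G^c)\le Me^{R+1-A'-\bar\gamma t/2}.\qquad∎$$
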